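# A Short Convergence Proof for the Parallel Line Search Subspace Correction Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem of Dong, Liu, Wen and Yuan for the parallel line search subspace correction (PSCL) method. The objective is bounded below. It is the sum of a convex function with Lipschitz gradient and a finite convex function that splits stably over the blocks, which may overlap. We prove that the objective values tend to their infimum and that the first-order optimality condition holds in the limit. The iterates need not be bounded, and a minimizer need not exist. The proof rests on one comparison of function values and the divergence of the harmonic series. The same comparison gives linear convergence when the objective is strongly convex with Lipschitz gradient and is minimized exactly on each block.

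**Keywords** subspace correction · Armijo line search · composite convex optimization · minimizing sequence

## 1 Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+h(x),\tag{1}$$

in which $f,h:\mathbb R^n\to\mathbb R$ are convex and $f$ is differentiable. The PSCL method of Dong, Liu, Wen and Yuan [2] computes one correction per block of variables, adds the corrections, and backtracks along their sum. The main result for (1) is [2, Theorem 6]. It states that the iterates satisfy the optimality condition asymptotically and that their values converge to the optimal value. It does not assume bounded level sets.

The analysis in [2] builds on Tai and Xu [9] and on Tseng and Yun [10]. The closest later work is that of Park, who treats parallel subspace correction as a gradient method through a generalized additive Schwarz lemma, with fixed steps [6] or with a different backtracking test [7]. That theory assumes a coercive objective and local models that majorize it. Lee and Park [4] extend the fixed-step theory to semicoercive objectives. Salzo [8] needs no coercivity for variable metric forward-backward methods, whose search directions include those of PSCL with disjoint blocks and block separable $h$. His argument uses quasi-Fejér sequences and relaxation parameters at most one. None of these results covers [2, Theorem 6] as stated.

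### 1.1 The Domain Decomposition

Let the index sets $\mathcal J_1,\dots,\mathcal J_p$ cover $\{1,\dots,n\}$, with arbitrary overlap, and put

$$X_i=\{x\in\mathbb R^n\mid \operatorname{supp}(x)\subset\mathcal J_i\}.$$

We write $\|\cdot\|$ for the Euclidean norm. Assigning each coordinate to one set that contains it splits any $y\in\mathbb R^n$ as

$$y=\sum_{i=1}^p y_i,\qquad y_i\in X_i,\qquad \sum_{i=1}^p\|y_i\|^2=\|y\|^2.\tag{2}$$

### 1.2 The PSCL Method

At the iterate $x^k$, define the convex function

$$m_k(y)=\nabla f(x^k)^{\mathrm T}y+h(x^k+y)-h(x^k).$$

Up to additive constants, the surrogate functions of [2] are

$$\varphi_i^k(v)=f(x^k+v)-f(x^k)\tag{3}$$

when $h=0$ and $f$ is strongly convex, and

$$\varphi_i^k(v)=m_k(v)+\frac{\|v\|^2}{2\lambda_i},\qquad\lambda_i>0,\tag{4}$$

in general. Fix $x^0\in\mathbb R^n$, $\eta>0$ and $\sigma,\rho\in(0,1)$.

**Algorithm 1 (PSCL [2]).** For $k=0,1,\dots$:

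1. For each $i$, let $d_i^k$ minimize $\varphi_i^k$ over $X_i$.
2. Put $d^k=\sum_i d_i^k$ and $\Delta_k=p\,m_k(d^k/p)$.
3. Let $\alpha_k$ be the first number $\alpha$ among $\eta,\eta\rho,\eta\rho^2,\dots$ such that $\varphi(x^k+\alpha d^k)\le\varphi(x^k)+\sigma\alpha\Delta_k$.
4. Put $x^{k+1}=x^k+\alpha_kd^k$.

Starting the trials at $\eta\rho$, as in [2, Section 3], amounts to renaming $\eta$. If $h=0$, then $\Delta_k=\nabla f(x^k)^{\mathrm T}d^k$ and step 3 is the usual Armijo rule.

### 1.3 Our Contribution

We derive all three convergence theorems of [2] from one inequality, (8) below, which compares the computed corrections with arbitrary trial corrections. Zero trial corrections give the step size bound. Trial corrections that move a fraction $\varepsilon/k$ of the way to an arbitrary point give the main theorem (Theorem 2). In the strongly convex case, a fixed fraction of the way to the minimizer gives the linear rate (Theorem 1).

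The proof of Theorem 2 dispenses with the optimality conditions of the subproblems, the overlap constant and the Lipschitz estimates for $h$ used in [2]. It also needs neither the infimal convolutions and conjugates of [6] nor the quasi-Fejér theory of [8]. In addition, it justifies a limit that the argument in [2] leaves unproved for unbounded iterates (Remark 2).

The ingredients have precedents. Testing a model along a segment is a device of Nesterov [5], and Park [6,7] combines it with a stable decomposition. The backtracking argument is the standard one, as in [10]. Playing square summable steps against the harmonic series appears in Jones's analysis of projection pursuit [3]. For smooth convex descent methods, convergence of the values without bounded iterates was studied by Wei, Qi and Jiang [11]. Our contribution is to combine these ideas into a short proof for PSCL. No result from these papers is used in the proofs.

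### 1.4 Organization

Section 2 proves the one lemma we need. Sections 3 and 4 apply it to the strongly convex case and the general case, and can be read independently. Section 5 concludes.

## 2 The Line Search

**Assumption 1** *The functions $f,h:\mathbb R^n\to\mathbb R$ are convex, $\nabla f$ is Lipschitz continuous with constant $L>0$, and $\varphi^*:=\inf\varphi>-\infty$.*

Since $m_k$ is convex and $m_k(0)=0$,

$$m_k(ty)\le t\,m_k(y),\qquad 0\le t\le1.\tag{5}$$

The convexity of $f$ and the Lipschitz continuity of $\nabla f$ give

$$m_k(y)\le\varphi(x^k+y)-\varphi(x^k)\le m_k(y)+\frac L2\|y\|^2.\tag{6}$$

We use only one property of the surrogates: for some constants $0<\underline\lambda\le\lambda$ and all $i,k,v$,

$$m_k(v)+\frac{\|v\|^2}{2\lambda}\le\varphi_i^k(v)\le m_k(v)+\frac{\|v\|^2}{2\underline\lambda}.\tag{7}$$

For (4), this holds with $\underline\lambda=\min_i\lambda_i$ and $\lambda=\max_i\lambda_i$. Set

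$$\bar\alpha=\frac{1-\sigma}{p(1+L\lambda)},\qquad \underline\alpha=\min\{\eta,\rho\bar\alpha\}.$$

**Lemma 1** *Under Assumption 1 and (7), all $v_i\in X_i$ satisfy*

$$\Delta_k+\frac{\|d^k\|^2}{2p\lambda}\le\sum_{i=1}^p\left(m_k(v_i)+\frac{\|v_i\|^2}{2\underline\lambda}\right).\tag{8}$$

*Moreover, the line search terminates, and*

$$\|d^k\|^2\le-2p\lambda\Delta_k,\qquad \varphi(x^{k+1})\le\varphi(x^k)+\sigma\underline\alpha\,\Delta_k.\tag{9}$$

*Proof* Let $\psi=m_k+\|\cdot\|^2/(2\lambda)$. The left side of (8) equals $p\,\psi(d^k/p)$. By Jensen's inequality, (7) and the minimality of $d_i^k$,

$$p\,\psi(d^k/p)\le\sum_i\psi(d_i^k)\le\sum_i\varphi_i^k(d_i^k)\le\sum_i\varphi_i^k(v_i).$$

The upper bound in (7) now gives (8). Taking all $v_i=0$ gives the first part of (9), and in particular $\Delta_k\le0$.

Let $0<\alpha\le\bar\alpha$. Then $p\alpha\le1$, so (5) gives $m_k(\alpha d^k)\le\alpha\Delta_k$. By (6),

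$$\varphi(x^k+\alpha d^k)-\varphi(x^k)\le\alpha\Delta_k+\frac L2\alpha^2\|d^k\|^2\le(1-pL\lambda\alpha)\,\alpha\Delta_k\le\sigma\alpha\Delta_k.$$

Thus no trial step at most $\bar\alpha$ is rejected. Hence $\alpha_k\ge\underline\alpha$, which gives the second part of (9). □

## 3 The Strongly Convex Case

**Assumption 2** *We have $h=0$, $\nabla f$ is Lipschitz continuous with constant $L$, and for some $K>0$,*

$$(\nabla f(x)-\nabla f(y))^{\mathrm T}(x-y)\ge K\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^n.$$

Integration along a segment gives

$$f(x+y)-f(x)\ge\nabla f(x)^{\mathrm T}y+\frac K2\|y\|^2.\tag{10}$$

Hence $f$ has a unique minimizer $x^*$, and Assumption 1 holds. By (6) and (10), the surrogate (3) satisfies (7) with $\lambda=1/K$ and $\underline\lambda=1/L$. Write $e_k=f(x^k)-f(x^*)$. The next theorem contains [2, Theorems 3 and 4].

**Theorem 1** *Under Assumption 2, PSCL with the surrogate (3) satisfies*

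$$e_{k+1}\le\gamma e_k\quad(k\ge0),\qquad \gamma=1-\sigma\underline\alpha K/L\in(0,1).$$

*Consequently $x^k\to x^*$ and $\nabla f(x^k)\to0$.*

*Proof* Split $y=x^*-x^k$ as in (2), and take $v_i=(K/L)y_i$ in (8). By (10),

$$\Delta_k\le\frac KL\left(\nabla f(x^k)^{\mathrm T}y+\frac K2\|y\|^2\right)\le-\frac KL\,e_k.$$

Now (9) gives $e_{k+1}\le\gamma e_k$, and $\gamma\in(0,1)$ because $K\le L$ and $0<\underline\alpha<1$. Finally, $\frac K2\|x^k-x^*\|^2\le e_k$ by (10), and $\|\nabla f(x^k)\|\le L\|x^k-x^*\|$. □

*Remark 1* As in the proof in [2], $\gamma$ depends on $\rho$ through the step size bound. Our bound $\underline\alpha$ is cruder than the overlap-dependent one of [2, Lemma 3]. The argument also gives $e_{k+1}\le(1-\sigma\alpha_kK/L)e_k$, so any sharper bound on $\alpha_k$ improves $\gamma$.

## 4 The General Convex Case

**Assumption 3** *There is a constant $C$ such that, for all $x,y\in\mathbb R^n$, some $y_i\in X_i$ satisfy*

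$$\sum_{i=1}^p y_i=y,\qquad\sum_{i=1}^p\big(h(x+y_i)-h(x)\big)\le h(x+y)-h(x),\tag{11}$$

$$\sum_{i=1}^p\|y_i\|^2\le C\,(1+\|x\|^2+\|y\|^2).\tag{12}$$

This is weaker than the splitting hypothesis of [2, Assumptions 1 and 5(iii)], where (11) holds with equality and $\sum_i\|y_i\|^2\le C_1^2\|y\|^2$ for a constant $C_1$. For a coordinatewise separable $h$, such as $\|\cdot\|_1$, the splitting (2) works. The following theorem therefore contains [2, Theorem 6].

**Theorem 2** *Let Assumptions 1 and 3 hold, and let $\{x^k\}$ be generated by PSCL with the surrogate (4). Then $\varphi(x^k)\to\varphi^*$, and for every $y\in\mathbb R^n$,*

$$\liminf_{k\to\infty}\left[\nabla f(x^k)^{\mathrm T}y+h(x^k+y)-h(x^k)\right]\ge0.\tag{13}$$

*Proof* By (9) and $\varphi^*>-\infty$, the values $\varphi(x^k)$ decrease to a finite limit, and both $\sum_k|\Delta_k|$ and $\sum_k\|d^k\|^2$ converge. The divergence of the harmonic series and the Cauchy–Schwarz inequality give, respectively,

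$$\liminf_{k\to\infty}k|\Delta_k|=0,\qquad\|x^k-x^0\|^2\le\eta^2k\sum_{j<k}\|d^j\|^2=O(k).\tag{14}$$

Fix $z\in\mathbb R^n$. For $k\ge1$, apply Assumption 3 with $x=x^k$ and $y=z-x^k$. By (11) and (6), and by (12) and (14), the resulting $y_i$ satisfy

$$\sum_i m_k(y_i)\le m_k(z-x^k)\le\varphi(z)-\varphi(x^k),\qquad\sum_i\frac{\|y_i\|^2}{2\underline\lambda}\le Mk,$$

with $M$ independent of $k$. For $\varepsilon\in(0,1]$, take $v_i=(\varepsilon/k)y_i$ in (8). By (5),

$$\Delta_k\le\frac\varepsilon k\big(\varphi(z)-\varphi(x^k)\big)+\frac{M\varepsilon^2}{k},\qquad\text{that is,}\qquad\varphi(x^k)\le\varphi(z)+M\varepsilon+\frac{k|\Delta_k|}{\varepsilon}.$$

By (14), $\lim_k\varphi(x^k)\le\varphi(z)+M\varepsilon$. Letting $\varepsilon\downarrow0$ and then taking the infimum over $z$ gives $\varphi(x^k)\to\varphi^*$.

For $y\in\mathbb R^n$ and $t\in(0,1]$, (5) and (6) give

$$m_k(y)\ge\frac{m_k(ty)}t\ge\frac{\varphi^*-\varphi(x^k)}t-\frac{Lt}2\|y\|^2.$$

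Letting $k\to\infty$ and then $t\downarrow0$ proves (13). □

Since $\varphi$ is continuous, every accumulation point of $\{x^k\}$ is a minimizer. This recovers [2, Proposition 2].

The proof in [2] uses one splitting for both the norm bound and the separability of $h$, and we have read its hypotheses in the same way. They could also be read as allowing two different splittings. The next proposition is needed only for that weaker reading. It shows that Theorem 2 still applies, since [2] also assumes that $h$ is Lipschitz continuous.

**Proposition 1** *Let $h$ be convex and Lipschitz continuous, and suppose that for all $x,y$ some $y_i\in X_i$ satisfy (11). Then Assumption 3 holds.*

*Proof* Choose subgradients $q_1,\dots,q_r$ of $h$ whose affine hull contains every subgradient of $h$ at every point. Subtracting a linear function from $h$ does not affect (11), so we may assume $\sum_jq_j=0$. Let $A$ be the matrix with rows $q_j^{\mathrm T}$. All subgradients lie in its row space, so the subgradient inequality shows that $h(w)$ depends only on $Aw$.

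That inequality also gives a constant $c$ with $q_j^{\mathrm T}w\le h(w)+c$ for all $j$ and $w$. The entries of $Aw$ sum to zero, so $\|Aw\|_\infty\le r(h(w)+c)$. Any splitting that satisfies (11) therefore obeys

$$\sum_i\|A(x+y_i)\|_\infty\le r\big(h(x+y)+(p-1)h(x)+pc\big)=O(1+\|x\|+\|y\|).$$

Define a linear map on $X_1\times\dots\times X_p$ by $T(y_1,\dots,y_p)=(\sum_iy_i,Ay_1,\dots,Ay_p)$. The image of the splitting has norm $O(1+\|x\|+\|y\|)$. So does the least-norm preimage of that image, because the pseudoinverse of $T$ is a fixed linear map. This preimage has the same sum and the same values $h(x+y_i)$, so it satisfies both (11) and (12). □

*Remark 2* In [2], convergence of the values is inferred from an estimate that is taken to the limit with $y$ fixed. Comparison with a fixed point $z$ requires $y=z-x^k$. This leaves a term of order $\|z-x^k\|\,\|d^k\|$, which is not controlled there when the iterates are unbounded.

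Some further argument is needed, because asymptotically stationary sequences of a convex function need not be minimizing [1]. For example, take $p=1$, $f=0$ and $h(u,v)=\sqrt{u^2+v^2}-v$. At the points $(k,(k^2-1)/2)$ we have $\nabla h=(2k,-2)/(k^2+1)\to0$, so (13) holds, yet $\varphi=1>0=\varphi^*$. The estimates (14) exclude this behavior for PSCL.

*Remark 3* The identity $\sum_iy_i=y$ is not displayed in [2, Assumption 5(iii)]. It is used in the proofs there, and it cannot be omitted. Take the two coordinate axes of $\mathbb R^2$ as blocks, with

$$h(u,v)=|u-v|+2(u+v),\qquad f(u,v)=\tfrac12(u^2+v^2)-2(u+v).$$

The increments of $h$ along each axis take all real values, so the separability condition holds trivially without that identity. However, PSCL started at $(1,1)$ never moves, while the minimizer is the origin.

## 5 Conclusion

Inequality (8) gives the step size bound for PSCL, the linear rate under Assumption 2, and global convergence of the values under Assumptions 1 and 3. The surrogates enter only through (7). Theorem 2 therefore remains valid, with the same proof, when the parameters $\lambda_i$ change at every iteration within a fixed interval $[\underline\lambda,\lambda]\subset(0,\infty)$.
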